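# On the Limits of Weighting Clustering: An Exponential Worst-Case Bound for k-Means under Every Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract**—Boosting has inspired variants of k-means that reweight the data before each update of the centers, so as to reach good clusterings sooner. The classical exponential lower bounds for k-means follow its single unweighted trajectory and do not cover these variants. This paper gives lower bounds that cover all sequences of weights at once, including weights that are adaptive, vanish on some points, or increase the loss. We build instances with $n$ points in fixed dimension on which every weighting needs $2^{\Omega(n)}$ rounds to match the final loss of plain k-means. In unbounded dimension, for any constants $\Lambda\ge1$ and $\varepsilon>0$, we build instances on which plain k-means ends within a factor $1+\varepsilon$ of the optimum, while every weighting stays a factor $\Lambda$ above it for $2^{\Omega(\sqrt n)}$ rounds. The results concern hard memberships and worst-case initial centers. The instances have repeated points, and $k$ grows with $n$.

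**Index Terms**—Clustering, k-means, reweighting, boosting, lower bounds.

## 1 Introduction

Boosting owes much of its success to the reweighting of examples [2], and several authors have carried this principle over to clustering [3], [4]. Nock and Nielsen [1] formalized the transfer. They insert a weighting step between the computation of the memberships and the update of the centers, and derive the weights from a constrained Bregman divergence minimization. Under conditions on the progress and step sizes of the rounds, they bound the unweighted loss. The motivation is to get better solutions, and to get them faster.

Their rule is one of many, so it is natural to ask what the *best possible* weighting step could achieve. Weights can be very powerful. Take the corners of an $L\times1$ rectangle, with two centers at the midpoints of its long sides. Plain k-means [5] is stuck at loss $L^2$. One round that weights two opposite corners, followed by one uniform round, reaches the optimal loss $1$. In general, weights can send each center anywhere in the convex hull of its cluster. One might thus expect that some weighting always matches, in polynomially many rounds, the loss that plain k-means eventually reaches.

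This paper shows that this is false, in two forms:

1. matching that loss can require $2^{\Omega(n)}$ rounds, in fixed dimension, and
2. coming within any prescribed constant factor of it can require $2^{\Omega(\sqrt n)}$ rounds, in unbounded dimension, even when that loss is nearly optimal.

The closest earlier results concern uniform weights. Arthur and Vassilvitskii [6] proved a $2^{\Omega(\sqrt n)}$ lower bound on the number of rounds, and Vattani [7] improved it to $2^{\Omega(n)}$ in the plane. Roughgarden and Wang [8] showed that computing the outcome of k-means is PSPACE-complete. For the Hartigan–Wong method, there is an exponential bound for a particular pivot rule [9]. There are also tight PLS reductions [10], which address all pivot rules, but only for single-point moves that decrease the loss. We know of no earlier superpolynomial bound of this kind for arbitrary weights.

We borrow signals and resets from [6]. From [7] we borrow a chain of geometrically growing gadgets, each of which restarts the previous one twice. The new difficulty is that weights can ignore a restart, fake a signal, or move a center onto any point it holds. Our gadgets therefore *verify* both the start and the end of each run of their predecessor. A center that escapes this verification can never reach a heavy point that it has to serve.

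Section 2 gives the model and the theorems. Section 3 describes the instances. Section 4 analyzes them, first with uniform weights and then with arbitrary weights. Section 5 concludes.

## 2 Definitions and Preliminaries

Bold letters denote vectors, and calligraphic letters denote sets. An *instance* is a multiset $\mathcal X$ of $n$ points of $\mathbb R^d$, together with $k$ initial centers. Its distinct points are called *locations*, and $n$ counts points with multiplicity. Algorithm 1 is the k-means case of the scheme in [1], [3], with Step 2 left free.

> **Algorithm 1.** k-Means with Arbitrary Weights
>
> **for** $t=0,1,\ldots$ **do**
>
> [1.] Assign each location to a nearest center, breaking ties arbitrarily.
>
> [2.] Choose any distribution $\mathbf w_t$ over $\mathcal X$.
>
> [3.] Move each center to the $\mathbf w_t$-weighted mean of its points. If they have total weight zero, the center stays in place.

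A center *holds* the locations assigned to it, and these form its *cell*. A *run* is any execution of Algorithm 1. The *plain run* uses uniform weights throughout. If $\boldsymbol\mu_{t,j}$ is the position of center $j$ at the start of round $t$, the loss is

$$\ell_t=\sum_{\mathbf x\in\mathcal X}\min_j\|\mathbf x-\boldsymbol\mu_{t,j}\|^2 .$$

We write $\ell^*$ for the final loss of the plain run, and $\mathrm{OPT}$ for the least loss of any $k$ centers.

**Theorem 1.** *For every $m\ge1$, there is an instance in $\mathbb R^{264}$ with $n,k=O(m)$ on which every run satisfies $\ell_t>\ell^*$ for all $t<2^{m-1}$.*

**Theorem 2.** *Fix $\Lambda\ge1$ and $\varepsilon>0$. For every $m\ge1$, there is an instance with $n,k,d=O(m^2)$ on which $0<\ell^*\le(1+\varepsilon)\mathrm{OPT}$ and every run satisfies $\ell_t\ge\Lambda\ell^*$ for all $t<2^{m-1}$.*

The plain run reaches $\ell^*$ within $k^n$ rounds. The exponent in Theorem 1 is therefore optimal up to a logarithmic factor.

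## 3 An Instance That Resists All Weighting Schemes

The instance has $m$ special centers, called *runners*. Runner $j$ travels along a track of ten sites. On the way it needs four *gate* points, which runner $j-1$ releases only at the start, the end, the start and the end of its own track. Eventually, each runner leaves its track and climbs a ladder to a heavy *goal*. All other centers are *guards*.

Let $P=10^{20}$ and $W=2P$. Let $\lambda$ be a sufficiently large power of $10$, and let $D$ be an integer sufficiently large in terms of $\lambda$. Both are absolute constants. Put

$$\beta=\lambda^{-4},\qquad \eta=\lambda^{-3}/2,\qquad \delta=100W^2/D<\beta,\qquad \sigma_j=\lambda^j .$$

In geometric estimates, $O(\cdot)$ hides constants independent of $\lambda$ and $D$. The symbol $o(1)$ refers to $D\to\infty$ with $\lambda$ fixed, uniformly in $j$ and $m$. A *fresh* vector is a unit vector orthogonal to all vectors introduced before it.

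### 3.1 Frames and Ports

Take orthonormal vectors $\mathbf e_{j,i}$ for $1\le j\le m+1$ and $1\le i\le6$. Let $\mathcal E_j$ be the span of $\mathbf e_{j,1},\ldots,\mathbf e_{j,6}$. Define

$$\mathbf z_m=\mathbf 0,\qquad \mathbf z_{j-1}=\mathbf z_j+\frac{\sigma_jD}{3}\sum_{i}\mathbf e_{j,i},\qquad \mathbf f_{j-1,i}=\mathbf e_{j,i}-\frac13\sum_{i'}\mathbf e_{j,i'} .$$

The $\mathbf f_{j-1,i}$ are the images of the $\mathbf e_{j,i}$ under a reflection, so they are orthonormal. For $1\le j\le m$, the six *ports of level $j$* are the locations

$$\mathbf z_j+\sigma_jD\,\mathbf e_{j,i}=\mathbf z_{j-1}+\sigma_jD\,\mathbf f_{j-1,i}.$$

Ports $1,\ldots,4$ are the *gates*, each of multiplicity $2$. Port 5 is the *reset* and port 6 is the *key*, each of multiplicity $2P\lambda^2$. Each port $\mathbf x$ of level $j$ is given the *range* $R(\mathbf x)=\sigma_jD$.

We describe runner $j$ in its own frame, with origin $\mathbf z_j$ and unit length $\sigma_j$, and drop the index $j$. Its *lower* ports, those of level $j$, are at $D\mathbf e_i$. If $j<m$, its *upper* ports, those of level $j+1$, are at $\lambda D\mathbf f_i$. We write $a_i$ and $b_i$ for the coordinates along $\mathbf e_i$ and $\mathbf f_i$.

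### 3.2 Tracks, Ladders, and Guards

The *sites* $\mathbf h_0,\ldots,\mathbf h_9$ of a runner lie in the span of its $\mathbf e_i$ and $\mathbf f_i$. They are given in Table 1.

**TABLE 1. The Sites and Their Radii**

| $s$ | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $a_5-sP/\lambda$ | $b_1=b_3$ | $b_2=b_4$ | $b_5$ | $\rho_s$ |
|---|---|---|---|---|---|---|---|---|---|
| 0 | $-50$ | $-50$ | $-50$ | $-50$ | $-1$ | $-1$ | 3 | $P+3$ | $11$ |
| 1 | $\beta$ | $-2\beta$ | $-2\beta$ | $-2\beta$ | 3 | 3 | 3 | $P+3$ | $10^2+1$ |
| 2 | $10^3$ | $\beta$ | $-2\beta$ | $-2\beta$ | 3 | 3 | 3 | $P+3$ | $10^3-\eta$ |
| 3 | $10^3$ | $10^4$ | $-2\beta$ | $-2\beta$ | 3 | 3 | 3 | $P+3$ | $10^4-\eta$ |
| 4 | $10^3$ | $11\cdot10^4$ | $-2\beta$ | $-2\beta$ | $-1$ | 3 | 3 | $P+3$ | $10^5+1$ |
| 5 | $10^3$ | $111\cdot10^4$ | $\beta$ | $-2\beta$ | 3 | 3 | 3 | $P+3$ | $10^6+1$ |
| 6 | $10^3$ | $111\cdot10^4$ | $10^7$ | $\beta$ | 3 | 3 | 3 | $P+3$ | $10^7-\eta$ |
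| 7 | $10^3$ | $111\cdot10^4$ | $10^7$ | $10^8$ | 3 | 3 | 3 | $P+3$ | $10^8-\eta$ |
| 8 | $10^3$ | $111\cdot10^4$ | $10^7$ | $11\cdot10^8$ | 3 | 3 | 3 | $P-27$ | $10^9+1$ |
| 9 | $-52$ | $-52$ | $-52$ | $-52$ | 3 | 3 | $-1$ | $3$ | $P-20$ |

*Site $\mathbf h_s$ also has $a_6=3+sP/\lambda$ and $b_6=3$.*

Put $(s_1,s_2,s_3,s_4)=(1,2,5,6)$, and call $\mathbf h_{s_i}$ the *waiting site* of gate $i$. Let $\mathcal B_s$ be the closed ball of radius $\rho_s$ around $\mathbf h_s$. These balls lie within distance $W$ of the origin, and Table 1 gives

$$\begin{gathered}
\mathcal B_0\subset\{a_1,\ldots,a_4\le-39,\ b_5\ge P-8\},\qquad \mathcal B_9\subset\{b_5\le P-17\},\\
\mathcal B_2\subset\{a_1\ge\eta\},\qquad \mathcal B_3,\mathcal B_4,\mathcal B_5\subset\{a_2\ge\eta\},\\
\mathcal B_6\subset\{a_3\ge\eta\},\qquad \mathcal B_7,\mathcal B_8\subset\{a_4\ge\eta\}.
\end{gathered}\tag{1}$$

*Twins.* The sites are not data points. For each site, take a fresh $\mathbf v$ and create the two *twins* $\mathbf h_s\pm D\mathbf v$. Each has multiplicity $D\lambda^3$ and range $\sqrt{D^2+\rho_s^2}$. Together they form *pair $s$*.

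*Ladders.* Runner $j$ has a ladder with $q_j\ge1$ rungs. Put

$$\mathbf c_0=\mathbf h_9+P(\mathbf f_5+\mathbf f_6)\ \text{ if } j<m,\qquad \mathbf c_0=\mathbf h_9\ \text{ if } j=m,\qquad L_r=10^r\lambda D .$$

Rung $r$ consists of locations $\mathbf c_{r-1}+L_r\mathbf v$, each with its own fresh $\mathbf v$, and $\mathbf c_r$ is their mean. For $r<q_j$, there are two such locations, each of multiplicity $D^3$. The last rung is a single location, the *goal*, of multiplicity $N\ge2D^3$. The squared range is $L_1^2+1$ on rung 1, and $L_r^2+(L_r/100)^2$ on rung $r\ge2$. We choose $q_j$ and $N$ in Section 4.3.

*Guards.* Ports, twins and ladder locations are the *core* locations. Let $\mathbf x$ be one of them, with multiplicity $\nu(\mathbf x)$. Take a fresh $\mathbf v$ and add the *anchor* $\mathbf x^*=\mathbf x+R(\mathbf x)\mathbf v$, with multiplicity $D^3\nu(\mathbf x)$. One center, the *guard of $\mathbf x$*, starts at $\mathbf x^*$.

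Runner $m$ starts at its site $\mathbf h_0$, and every other runner starts at its site $\mathbf h_9$. The *territory* $\mathcal T_j$ consists of the lower and upper ports, the twins and the ladder of runner $j$.

### 3.3 Confinement of the Centers

**Lemma 1.** *A core location $\mathbf x$ is at distance more than $R(\mathbf x)$ from (i) the convex hull of every territory that does not contain it, and (ii) every other core location.*

**Proof.** Let $\mathcal H_j$ be the bisector of $\mathbf z_{j-1}$ and $\mathbf z_j$. It is at distance $\sigma_jD/\sqrt6$ from both, it contains the ports of level $j$, and its normal lies in $\mathcal E_j$.

Project on $\mathcal E_j$. Territories of index greater than $j$ have the same image as $\mathbf z_j$, and those of index less than $j-1$ have the same image as $\mathbf z_{j-1}$. Apart from the ports of level $j$, the images of $\mathcal T_j$ and $\mathcal T_{j-1}$ lie within $W\sigma_j$ of those of $\mathbf z_j$ and $\mathbf z_{j-1}$, respectively. Thus $\mathcal H_j$ weakly separates the territories of index at least $j$ from the others.

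For (i), let $\boldsymbol\mu$ lie in the hull in question. Use the frame of the runner $j$ for which $\mathbf x$ is a lower port, a twin or a ladder location. In the last two cases, $\mathbf x=\mathbf y\pm L\mathbf v$ with $\mathbf v$ fresh, and

$$\|\boldsymbol\mu-\mathbf x\|^2=L^2+\|\boldsymbol\mu-\mathbf y\|^2 .\tag{2}$$

If $\mathbf y$ is a site or $\mathbf c_0$, then $\mathcal H_j$ or $\mathcal H_{j+1}$ separates it from $\boldsymbol\mu$, so $\|\boldsymbol\mu-\mathbf y\|\ge D/3$. If $\mathbf y=\mathbf c_{r-1}$ with $r\ge2$, then $\|\boldsymbol\mu-\mathbf y\|\ge L_{r-1}/\sqrt2$. Both bounds suffice.

If $\mathbf x$ is a port, the component of $\boldsymbol\mu-\mathbf x$ in $\mathcal E_j$ has length $D$. Moreover, $\mathcal H_{j-1}$ or $\mathcal H_{j+1}$ separates the two points, so

$$\|\boldsymbol\mu-\mathbf x\|^2\ge D^2+D^2/(6\lambda^2).\tag{3}$$

For (ii), only locations in a common territory remain. Two ports are orthogonal, and their norms equal their ranges. Two twins are at distance at least $\sqrt2D$. A twin and a port of range $R\in\{D,\lambda D\}$ are at squared distance at least $D^2+(R-W)^2$. Two locations of rung $r$ are at distance $\sqrt2L_r$. In each case, the distance exceeds both ranges.

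Finally, let $\mathbf x$ be on rung $r$, and let $\mathbf x'$ be a twin, a port or a location of an earlier rung. Then $R(\mathbf x')<L_r$ and $\|\mathbf x-\mathbf x'\|^2=L_r^2+\|\mathbf x'-\mathbf c_{r-1}\|^2$. The last norm is at least $D-W$ if $r=1$, and at least $L_{r-1}/\sqrt2$ otherwise. Again, both ranges are exceeded. □

**Lemma 2.** *In every round of every run, runner $j$ lies in $\operatorname{conv}\mathcal T_j$, and the guard of $\mathbf x$ lies on the segment $[\mathbf x^*,\mathbf x]$ and holds $\mathbf x^*$. Each core location $\mathbf x$ is held either by its guard, or by a runner within distance $R(\mathbf x)$ whose territory contains $\mathbf x$.*

**Proof.** We use induction on the rounds, with the additional claim that the guard of $\mathbf x$ and a runner are never both located at $\mathbf x$. The claims on positions hold initially.

The guard of $\mathbf x$ is within $R(\mathbf x)$ of $\mathbf x$. By Lemma 1, all other guards are farther, and so are all runners whose territory misses $\mathbf x$. The guard is also within $R(\mathbf x)$ of $\mathbf x^*$. Every other center is orthogonal to the fresh vector of $\mathbf x^*$, so it is at distance at least $R(\mathbf x)$ from $\mathbf x^*$. Equality requires a runner located at $\mathbf x$, and then the guard is strictly closer. The cells are therefore as stated, and the next positions lie in the stated hulls and segments.

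If the guard is at $\mathbf x$ after the round, it held $\mathbf x$ during the round. No runner then held $\mathbf x$ or was located there. In any territory containing it, $\mathbf x$ is the unique maximizer of the coordinate along its own direction $\mathbf e_i$, $\mathbf f_i$ or $\pm\mathbf v$. Hence no runner moves to $\mathbf x$. □

Averaging the squared distances to two twins shows that

$$\text{a runner that holds pair } s \text{ lies in } \mathcal B_s .\tag{4}$$

Call a runner *home* if its position has norm at most $W$ in its frame. Let runners $j$ and $j-1$ have positions $\boldsymbol\mu$ and $\boldsymbol\mu'$ in their respective frames. In units of $\sigma_j$, their squared distances to port $i$ of level $j$ are

$$D^2-2Da_i(\boldsymbol\mu)+\|\boldsymbol\mu\|^2\qquad\text{and}\qquad D^2-2Db_i(\boldsymbol\mu')/\lambda+\|\boldsymbol\mu'\|^2/\lambda^2 .\tag{5}$$

We call $a_i(\boldsymbol\mu)$ and $b_i(\boldsymbol\mu')/\lambda$ their *bids*. A runner that holds the port has a nonnegative bid. If both runners are home, its bid is also at least the other bid minus $\delta$.

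## 4 Uniform Weights versus Arbitrary Weights

### 4.1 The Plain Run Reaches All Goals

The *stations* of a runner are its sites, the midpoints $\mathbf g_s=(\mathbf h_s+\mathbf h_{s+1})/2$ for $0\le s\le8$, and the point $\mathbf o=\mathbf h_9+P\mathbf f_5$.

**Lemma 3.** *In the limit $\lambda\to\infty$ of Table 1, the station $\mathbf o$ lies only in $\mathcal B_0$, each $\mathbf g_s$ only in $\mathcal B_{s+1}$, and $\mathbf h_9$ only in $\mathcal B_9$. For $s\le8$, the site $\mathbf h_s$ lies exactly in $\mathcal B_s$ and $\mathcal B_{s+1}$. All these memberships are interior, except that each waiting site $\mathbf h_{s_i}$ is on the boundary of $\mathcal B_{s_i+1}$.*

**Proof.** We have $\|\mathbf o-\mathbf h_0\|^2=96<11^2$ and $\|\mathbf o-\mathbf h_1\|\ge104$. The other balls miss $\mathbf o$ by (1).

For $s=0,3,4,7$, the squared distances $\|\mathbf h_s-\mathbf h_{s+1}\|^2$ are $10^4+48$, $10^{10}+16$, $10^{12}+16$ and $10^{18}+900$. Each is below $\rho_{s+1}^2$. Also $\|\mathbf h_8-\mathbf h_9\|<P-29$. From a waiting site, the distance to the next site equals the next radius. This gives the stated memberships.

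The coordinate $b_5$ gives all exclusions that involve $\mathcal B_9$, $\mathbf g_8$ or $\mathbf h_9$. For the others, use the coordinates $a_1,\ldots,a_4$. They are nondecreasing along $\mathbf h_0,\ldots,\mathbf h_8$, and in these coordinates the step into $\mathbf h_s$ has length $10^{s+1}$. So the stations after $\mathbf h_s$ are at distance at least $5\cdot10^{s+1}>\rho_s$ from it. For $s\ge2$, the stations before $\mathbf h_{s-1}$ are at squared distance at least $10^{2s+2}+10^{2s}/4>(10^{s+1}+1)^2$ from $\mathbf h_s$. □

**Lemma 4.** *The plain run ends with each runner located at its goal and holding nothing else. Every other core location is then held by its guard.*

**Proof.** In the plain run, the guard of $\mathbf x$ stays within $R(\mathbf x)/D^3$ of its anchor. For ports, it thus acts as a competitor with bid $o(1)$. A runner with no component along the fresh vectors of its twins holds pair $s$ if it is inside $\mathcal B_s$ by a margin independent of $D$. It holds neither twin if it is outside $\mathcal B_s$.

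Suppose that a cell consists of $p\in\{1,2\}$ pairs and some ports. Up to $o(1)$, its mean is the mean of the corresponding sites, plus $1/p$ times the sum of the *pulls* of its ports. The multiplicities give the following pulls:

| | gate $i$ | reset or key $(i=5,6)$ |
|---|---|---|
| lower | $\lambda^{-3}\mathbf e_i$ | $(P/\lambda)\mathbf e_i$ |
| upper | $\lambda^{-2}\mathbf f_i$ | $P\mathbf f_i$ |

Say that a runner is *at* a station if it is within $2P/\lambda$ of it. This tolerance covers all pulls except those of the upper reset and key. Errors do not accumulate, since a position depends only on the previous cell. No runner at a station holds a ladder location, except runner $m$ at $\mathbf h_9$. Until runner $m$ gets there, and while all runners are at stations, three rules apply.

*Rule 1: resets and keys.* By (5), each runner holds its lower key. It also holds its lower reset, except at $\mathbf h_0$ and $\mathbf h_4$. Indeed, its bid for the reset is about $-1$ at these two stations and at least $1/2$ at all others, while the bid of the runner below is positive and at most $W/\lambda$. At $\mathbf h_0$ and $\mathbf h_4$, the runner below takes the reset (the guard does so if $j=1$).

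*Rule 2: free moves.* Suppose that a runner holds neither its upper reset nor its upper key. By Lemma 3, it moves from $\mathbf o$ to $\mathbf h_0$, from $\mathbf g_s$ to $\mathbf h_{s+1}$, and from a nonwaiting site $\mathbf h_s$ with $s\le8$ to $\mathbf g_s$. At $\mathbf h_9$, it stays. If instead it is at $\mathbf h_9$ and holds the upper reset, it moves to $\mathbf o$.

*Rule 3: waiting.* Let $s=s_i$. On arriving or remaining at $\mathbf h_s$, a runner has position

$$\mathbf h_s+(P/\lambda)(\mathbf e_5+\mathbf e_6)+\chi\lambda^{-3}\mathbf e_i+\boldsymbol\xi+o(1).$$

Here $\chi\in\{0,1\}$ records whether it held lower gate $i$ in the previous round, and $\boldsymbol\xi\perp\mathbf e_i$ has norm $O(\lambda^{-2})$. Since

$$\mathbf h_{s+1}-\mathbf h_s=10^{s+2}\mathbf e_i+(P/\lambda)(\mathbf e_5+\mathbf e_6)+O(\beta),$$

its distance to $\mathbf h_{s+1}$ is $10^{s+2}-\chi\lambda^{-3}+O(\lambda^{-4})$. So it holds pair $s+1$, and moves on to $\mathbf g_s$, exactly when $\chi=1$.

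Its bid for gate $i$ lies in $[\beta/2,2\lambda^{-3}]$. The competing bid is negative if runner $j-1$ is at $\mathbf h_0$ (for odd $i$), or at $\mathbf h_9$ or $\mathbf o$ (for even $i$). Otherwise that bid is at least $1/(2\lambda)$. So runner $j$ holds the gate exactly when $j=1$ or the competing bid is negative. At the preceding station $\mathbf g_{s-1}$, the same condition is necessary.

We now prove a claim by induction on $j$. *Suppose that runner $j$ is at $\mathbf h_0$, that all runners below it are at $\mathbf h_9$, and that it receives no upper reset or key before reaching $\mathbf h_9$. Then it reaches $\mathbf h_9$, with all runners below it again at $\mathbf h_9$.*

For $j=1$, this follows from the rules. Let $j>1$, and start in round $t$. Runner $j-1$ takes the reset in that round. Runners $j$ and $j-1$ are then at $\mathbf g_0$ and $\mathbf o$ in round $t+1$, and at $\mathbf h_1$ and $\mathbf h_0$ in round $t+2$. Runner $j$ takes gate 1 and proceeds to $\mathbf h_2$. It waits there, keeping its lower reset and key, until runner $j-1$ returns to $\mathbf h_9$, which happens by induction. Runner $j$ then takes gate 2 and proceeds to $\mathbf h_4$. The same sequence is repeated with gates 3 and 4, after which runner $j$ moves freely to $\mathbf h_9$. This proves the claim.

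Taking $j=m$, all runners are eventually at $\mathbf h_9$. A runner within $O(1/\lambda)$ of its point $\mathbf c_0$ holds rung 1 and no later rung. This rung has multiplicity at least $2D^3$, against $O(D\lambda^3)$ for the twins and ports. The runner therefore moves to $\mathbf c_1+o(1)$, out of range of all its twins and ports.

Runner $m$ does this first. Once runner $j$ has left, runner $j-1$ takes the reset and the key in the same round, and moves to within $O(1/\lambda)$ of its own $\mathbf c_0$. There it still holds its lower reset and key, and then it leaves in turn.

Finally, a runner at $\mathbf c_r+o(1)$, with $1\le r<q_j$, holds exactly rungs $r$ and $r+1$. It moves halfway from $\mathbf c_r$ to $\mathbf c_{r+1}$, or at least halfway if $\mathbf c_{r+1}$ is the goal. All earlier locations are then at distance at least $L_{r+1}/\sqrt8$, which exceeds their ranges. Later rungs are out of range because $L_{r+1}/\sqrt8>L_{r+2}/100$. So the runner holds only rung $r+1$ and moves to $\mathbf c_{r+1}$. It thus ends at its goal. □

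### 4.2 No Weighting Reaches All Goals Quickly

Fix an arbitrary run. The *support* $\mathcal S_t$ of a runner is its last cell of positive weight before round $t$. If there is none, it is the pair of its initial site. In round $t$, the runner lies in $\operatorname{conv}\mathcal S_t$. The next lemma describes all that weights can do to a runner that is home.

**Lemma 5.** *Let $\mathcal S$ be a set of twins and ports of one runner, and let $\boldsymbol\mu\in\operatorname{conv}\mathcal S$ satisfy $\|\boldsymbol\mu\|\le W$. Then $\mathcal S$ contains a pair. Moreover, each coordinate $a_i,b_i$ of $\boldsymbol\mu$ is within $\delta$ of that of $\mathbf h+\mathbf p$, where $\mathbf h$ is a convex combination of the sites whose pairs lie in $\mathcal S$, and $\mathbf p$ is a nonnegative combination of the ports in $\mathcal S$.*

**Proof.** Write $\boldsymbol\mu$ as a convex combination of $\mathcal S$. A twin whose partner is absent has coefficient at most $W/D$, as the coordinate along its fresh vector shows. A port has coefficient at most $2W/D$, since the twins contribute at least $-W$ along its direction. These coefficients sum to at most $34W/D<1$, so $\mathcal S$ contains a pair.

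Project on the span of the $\mathbf e_i$ and $\mathbf f_i$, and let $\mathbf p$ be the contribution of the ports. Dropping the unpaired twins and rescaling the coefficients of the pairs to sum to one changes the remainder by at most $68W^2/D\le\delta$. □

Let $\tau_j$ be the first round in which runner $j$ holds a ladder location. By the following lemma, a runner that strays from home before that round never reaches its ladder.

**Lemma 6.** *Suppose that all $\tau_j$ are finite. Then runner $j$ is home in every round $t\le\tau_j$. Furthermore, $\tau_m<\tau_{m-1}<\cdots<\tau_1$, and the support of runner $m$ in round $\tau_m$ contains pair 9.*

**Proof.** Up to round $\tau_j$, the support consists of twins and ports. The runner is thus at distance at least $L_{r-1}/\sqrt2$ from $\mathbf c_{r-1}$ for $r\ge2$. Identity (2) applies, and puts these rungs out of range. So in round $\tau_j$ the runner holds a location of rung 1, and (2) places it within distance $1$ of $\mathbf c_0$. In particular, it is home.

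Now go backward. Let $t<\tau_j$, and suppose that the runner is home in round $t+1$. Either it stayed in place in round $t$, or Lemma 5 shows that its cell in round $t$ contains a pair. In both cases, using (4), it is home in round $t$.

Let $j<m$. In round $\tau_j$, runner $j$ has $b_6\ge P+2$. By Lemma 5, it held its upper key in some round $t<\tau_j$, with a bid of at most $W/\lambda$. If $t\le\tau_{j+1}$, then runner $j+1$ was home and, by Lemma 5, bid at least $3-\delta$. This contradicts (5), so $\tau_{j+1}<\tau_j$.

Finally, runner $m$ has $b_5\le4$ in round $\tau_m$. By Lemma 5, its support contains pair 9. □

Assume that all $\tau_j$ are finite. Up to round $\tau_m$, all runners are then home and Lemma 5 applies to all their supports.

**Definition 1.** *A* passage *of runner $j$ is a pair of rounds $t<t'\le\tau_m$ such that $\mathcal S_t$ contains pair 0 and $\mathcal S_{t'}$ contains pair 9.*

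**Lemma 7.** *Every passage $(t,t')$ of runner $j$ satisfies $t'-t\ge2^{j-1}$.*

**Proof.** The case $j=1$ is trivial, so let $j>1$. For $1\le i\le4$, say that a support is *before gate $i$* if it contains none of the lower gates $i,\ldots,4$ and no pair of index greater than $s_i$.

The support $\mathcal S_t$ is before gate 1. Indeed, it is either the initial pair 0 or, by (4), a cell held from a position in $\mathcal B_0$. By (1), such a position has negative bids for all lower gates and lies in none of $\mathcal B_2,\ldots,\mathcal B_9$. The support $\mathcal S_{t'}$ is before no gate.

Suppose that $\theta<t'$, that $\mathcal S_\theta$ is before gate $i$, and that $\mathcal S_{\theta+1}$ is not. Then $\mathcal S_{\theta+1}$ is the cell of round $\theta$. By Lemma 5 and Table 1, the position in that round satisfies

$$a_i\le\beta+\delta<\eta,\qquad a_{i'}\le-2\beta+\delta<0\quad(i<i'\le4),\qquad b_5\ge P+3-\delta .$$

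By (1), (4) and (5), the cell contains no pair of index greater than $s_i$ and no lower gate of index greater than $i$. It must therefore contain gate $i$. If $i<4$, it is before gate $i+1$.

Since runner $j$ holds gate $i$ in round $\theta$, (5) shows that runner $j-1$ has

$$b_i\le\lambda(\beta+2\delta)<1 .$$

All its sites have $b_i=3$, except $\mathbf h_0$ for odd $i$ and $\mathbf h_9$ for even $i$. By Lemma 5, the support of runner $j-1$ in round $\theta$ contains pair 0 if $i$ is odd, and pair 9 if $i$ is even.

Applying this to $i=1,2,3,4$ in turn gives rounds $t\le\theta_1<\theta_2<\theta_3<\theta_4<t'$ such that $(\theta_1,\theta_2)$ and $(\theta_3,\theta_4)$ are passages of runner $j-1$. By induction, $t'-t\ge2\cdot2^{j-2}$. □

**Lemma 8.** *In every run and every round $t<2^{m-1}$, some runner does not hold its goal.*

**Proof.** If all runners hold their goals in round $t$, then all $\tau_j$ are at most $t$. By Lemma 6, $(0,\tau_m)$ is a passage of runner $m$. Lemma 7 gives $t\ge\tau_m\ge2^{m-1}$. □

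### 4.3 Finishing Up: Losses and Dimension

We return to absolute units. If a core location $\mathbf x$ is held by its guard, then $\mathbf x$ and its anchor together cost at least

$$C(\mathbf x)=\frac{D^3}{D^3+1}\,\nu(\mathbf x)R(\mathbf x)^2,$$

with equality when the guard is at their mean. By Lemma 4, $\ell^*$ is the sum of $C(\mathbf x)$ over the core locations other than the goals.

**Proof of Theorem 1.** Take $q_j=1$ and $N=2D^3$. Then $k=28m$ and $n=O(m)$.

Call a runner *unsettled* if its cell is not exactly its goal. If runner $j$ is unsettled, there are two cases. Either the guard holds the goal, or the runner holds the goal together with a twin or port. In the second case, the runner is within $\lambda D\sigma_j$ of that twin or port, hence at least $9\lambda D\sigma_j$ from the goal. In both cases, the goal and its anchor cost at least $N(\lambda D\sigma_j)^2$.

This exceeds the sum of $C(\mathbf x)$ over the twins and ports of $\mathcal T_j$, because their ranges are at most $\lambda D\sigma_j$ and their total multiplicity is below $N$. Every twin or port outside the territories of the unsettled runners is held by its guard. Hence $\ell_t>\ell^*$ whenever some runner is unsettled. By Lemma 8, this is so for all $t<2^{m-1}$.

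It remains to reduce the dimension. Let $\mathcal V_j$ be spanned by the six $\mathbf e_{j,i}$, the 11 fresh vectors of the twins and goal of runner $j$, and the 27 fresh vectors of the anchors of its lower ports, twins and goal. Put $\mathcal V_{m+1}=\mathcal E_{m+1}$. Split $\mathbb R^{264}$ into six orthogonal blocks of dimension 44, and apply a linear map that sends each $\mathcal V_j$ isometrically into block $j\bmod6$.

The *objects of level $j$* are $\mathbf z_j$, the hull $\operatorname{conv}\mathcal T_j$, and the segments $[\mathbf x^*,\mathbf x]$ of these 27 anchors. The objects of levels $J-4,\ldots,J$ lie in $\mathbf z_J+\mathcal V_{J-4}+\cdots+\mathcal V_{J+1}$. The map thus preserves distances between objects whose levels differ by at most four. After Lemma 2, our arguments compare only adjacent levels. So it suffices to check, for levels that differ by at least five, that $\mathbf x$ and $\mathbf x^*$ of one level remain farther than $R(\mathbf x)$ from the hull and segments of the other.

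Let $J$ be the higher of the two levels, and put $\mathbf z=\mathbf z_{J-4}$. By the triangle inequality, the objects of the lower level remain within $15D\sigma_J/\lambda^3$ of $\mathbf z$, and its ranges are smaller than this quantity. Distances from $\mathbf z$ to level $J$ are preserved. The estimates (2) and (3) apply to $\mathbf z$, and place it at distance at least

$$R(\mathbf x)+D\sigma_J/(13\lambda^2)$$

from every core location $\mathbf x$ of level $J$ and from its anchor. Also, $\mathbf z$ is at distance at least $D\sigma_J/3$ from the hull and segments of level $J$. For large $\lambda$, the required inequalities follow in both directions. □

**Proof of Theorem 2.** Take $q_j=1+(m-j)\log_{10}\lambda$. The last rung of every ladder then has the same absolute length, $L=10\lambda D\sigma_m$. Summing a geometric series along each ladder gives $\ell^*\le KmL^2$, with a constant $K$ independent of $m$ and $N$.

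By Lemmas 2 and 8, in each round $t<2^{m-1}$ some goal is held by its guard, so $\ell_t\ge NL^2/2$. Put $\Lambda'=(3+2/\varepsilon)\Lambda$ and $N=\max\{2D^3,\lceil2K\Lambda'm\rceil\}$. Then $\ell_t\ge\Lambda'\ell^*$ in all these rounds, and $n,k,d=O(m^2)$.

We now pad this instance so that the plain run ends near the optimum. Let $k$ and $\ell^*$ refer to the instance before padding. Put $M=k+1+\lceil2k/\varepsilon\rceil$ and $\zeta=\ell^*/k$. Add $M$ points $\mathbf y+\sqrt\zeta\,\mathbf v$, each with its own fresh $\mathbf v$, and one center at their mean. For $\mathbf y$ far enough away, this center holds exactly the new points in every round of every run. The plain run now ends at loss

$$\ell^{**}=\ell^*+(M-1)\zeta=(2k+\lceil2k/\varepsilon\rceil)\zeta\le(3+2/\varepsilon)\ell^*.$$

A cluster that contains $p\ge1$ of the new points costs at least $(p-1)\zeta$. With $k+1$ centers, the optimum is therefore at least $(M-k-1)\zeta=\lceil2k/\varepsilon\rceil\zeta$. This gives $\ell^{**}\le(1+\varepsilon)\mathrm{OPT}$. For $t<2^{m-1}$, every run still has loss at least $\Lambda'\ell^*\ge\Lambda\ell^{**}$, and all sizes remain $O(m^2)$. □

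## 5 Conclusion

The guarantees of weighted clustering in [1] are conditional on the progress made in each round. We have shown that, for k-means, no change to the weighting step can turn them into an unconditional guarantee of approaching the final loss of plain k-means in polynomially many rounds. On our instances, uniform weights reach a good clustering, and every other sequence of weights that reaches a comparable one is also exponentially long. The bounds use no complexity assumption, so they hold even for weights computed with unlimited resources.

These are worst-case results. The initial centers are chosen with the data, the distances span an exponential range, and the constants are far too large for experiments. They are thus compatible with the gains observed in [1] and with the polynomial smoothed complexity of plain k-means [11]. We leave open whether such bounds hold for fixed $k$ or in the plane, and whether the exponent $\sqrt n$ of Theorem 2 can be made linear. Lemma 2 also relies on hard memberships, so our proofs do not apply to fuzzy k-means, EM, or harmonic means clustering.
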